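# Unconditional threshold dynamics of the backward difference scheme for SIRS epidemic models with general incidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the backward difference scheme for an SIRS model with vaccination of susceptibles, three independent death rates and incidence $IF(S,I)$. The function $F$ is continuous, vanishes at $S=0$, has a continuous limit as $I\to0$, and increases when $S$ increases and $I$ decreases. It need not be a product. For all values of the rates and all step sizes, we prove that the disease-free equilibrium is globally asymptotically stable if $\mathscr R_0\le1$, and that the endemic equilibrium is globally asymptotically stable if $\mathscr R_0>1$. The special case of the incidence $\beta f(S)g(I)$ solves an open problem of Teng, Wang and Rehim. For positive incidences, the monotonicity condition is also necessary if the conclusion is to hold for all rates. The same threshold theorem follows for a nonstandard finite difference scheme, if the incidence is nondecreasing in $I$ and vanishes as $I\to0$, and for the differential equations, if $F$ is locally Lipschitz.

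**Keywords:** SIRS epidemic model; backward difference scheme; non-separable incidence; vaccination; global stability.

## 1. Introduction

A discretization of an epidemic model is most useful when it has the same long-time behavior as the model, whatever the step size. For SIRS models the expected behavior is a threshold. The disease should die out when the basic reproduction number $\mathscr R_0$ is at most one, and should settle at an endemic level otherwise. With loss of immunity and unequal death rates the system does not reduce to the plane, and this is hard to prove.

Enatsu and Muroya [2] proved the threshold theorem for the backward difference scheme with bilinear incidence and no vaccination, assuming that susceptibles have the smallest death rate. Wang, Teng and Zhang [3] treated discrete models with nonlinear incidence, where global stability of the endemic equilibrium required additional conditions in general. For nonstandard schemes with delays, see Sekiguchi and Ishiwata [4] and Chaihao [5], whose results concern the disease-free equilibrium and permanence.

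The starting point of this paper is the article of Teng, Wang and Rehim [1]. They consider the backward scheme with incidence $\beta f(S)g(I)$, vaccination and arbitrary death rates. Their main result [1, Theorems 4 and 5] is the threshold theorem under three hypotheses. Hypothesis $(H_1)$ is the natural monotonicity of $f$, $g$ and $I/g(I)$. Hypothesis $(H_2)$ bounds the vaccination rate, and $(H_3)$ restricts the difference quotients of $f$. They ask whether $(H_1)$ alone suffices [1, Remark 11], and whether there is a similar theorem for nonstandard schemes [1, Section 5].

Comparable restrictions appear in continuous time. Korobeinikov [6] and Dénes and Röst [7] allow very general nonlinearities, but in planar systems. Lahrouz et al. [8] and Li et al. [9] treat incidences that are linear in $S$. Tang, Teng and Abdurahman [10] study $\beta f(S)g(I)$, and Cervantes-Pérez and Ávila-Vales [11] study non-separable incidences. Both impose additional conditions of the same kind as $(H_3)$.

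We remove $(H_2)$ and $(H_3)$. We also remove the product form of the incidence, its differentiability, and its monotonicity in $I$. What remains, apart from continuity, is one monotonicity condition on the incidence per infective, and we show that it cannot be weakened. Non-separable incidences also give access to the second question of [1], because the usual nonstandard scheme turns out to be a backward scheme for a modified incidence.

The proof does not use the quadratic Lyapunov functions of [1, 10, 11]. We multiply a linear balance law by $\ln(I_n/I_{n-1})$ and sum over $n$. One of the resulting sums is controlled by a storage function, an idea taken from the theory of counterclockwise systems and hysteresis (Angeli [12]; Jayawardhana, Ouyang and Andrieu [13]). Another is controlled by the convexity of the classical Volterra function or, for the remaining parameter values, of $(x-y)\ln(x/y)$.

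Section 2 describes the models and the assumptions. Section 3 treats the existence and boundedness of solutions, and the equilibria. Section 4 contains the global stability theorems and their corollaries, and Section 5 concludes.

## 2. Model description

Let $A>0$ be the recruitment rate, and let $d_1,d_2,d_3>0$ be the death rates of the susceptible, infected and recovered classes. Let $\gamma,\delta,\eta\ge0$ be the rates of recovery, loss of immunity and vaccination. Put
$$a=d_2+\gamma,\qquad b=d_1+\eta,\qquad k=d_3+\delta,\qquad d=\min\{d_1,d_2,d_3\}.$$
The continuous model is
$$
\begin{aligned}
S'&=A-IF(S,I)-bS+\delta R,\\
I'&=IF(S,I)-aI,\\
R'&=\eta S+\gamma I-kR.
\end{aligned}\tag{1}
$$
Write $\Delta x_n=x_n-x_{n-1}$. The backward difference scheme with step size $h>0$ is
$$
\begin{aligned}
\Delta S_n&=h[A-I_nF(S_n,I_n)-bS_n+\delta R_n],\\
\Delta I_n&=h[I_nF(S_n,I_n)-aI_n],\\
\Delta R_n&=h[\eta S_n+\gamma I_n-kR_n].
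\end{aligned}\tag{2}
$$
We also consider the nonstandard scheme of Mickens type, in which the infectives in the incidence are taken at the old time level:
$$
\begin{aligned}
\Delta S_n&=h[A-I_{n-1}F(S_n,I_{n-1})-bS_n+\delta R_n],\\
\Delta I_n&=h[I_{n-1}F(S_n,I_{n-1})-aI_n],\\
\Delta R_n&=h[\eta S_n+\gamma I_n-kR_n].
\end{aligned}\tag{3}
$$

Solutions $X_n=(S_n,I_n,R_n)$ are sought in
$$\Omega=\{(S,I,R): S\ge0,\ I>0,\ R\ge0\}.$$
At $I=0$ the incidence is understood to be zero. We use the norm $\|(S,I,R)\|=|S+I|+|I|+|R|$. An equilibrium $E$ is *globally asymptotically stable* if every solution in $\Omega$ converges to $E$, and $\sup_n\|X_n-E\|\to0$ as $X_0\to E$ within $\Omega$.

Our assumptions are the following.

$(F_1)$ $F:[0,\infty)\times(0,\infty)\to[0,\infty)$ is continuous, and $F(0,I)=0$.

$(F_2)$ $F(S,I)>F(\tilde S,\tilde I)$ whenever $S>\tilde S\ge0$ and $0<I<\tilde I$.

By continuity, $F$ is then nondecreasing in $S$ and nonincreasing in $I$. Hence $F_0(S)=\lim_{I\to0^+}F(S,I)$ exists in $[0,\infty]$.

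$(F_3)$ $F_0:(0,\infty)\to[0,\infty]$ is continuous.

Assumption $(F_3)$ is automatic when $F$ extends continuously to $I=0$.

**Remark 1.** Hypothesis $(H_1)$ of [1] requires that $f$ and $g$ be increasing $C^1$ functions with $f(0)=g(0)=0$ and $g'(0)>0$, and that $I/g(I)$ be nondecreasing. Here $f$ increases strictly, as is needed for the uniqueness of the endemic equilibrium in [1, Theorem 2]. Under $(H_1)$, the function $F(S,I)=\beta f(S)g(I)/I$ satisfies $(F_1)$–$(F_3)$, and (2) is the scheme of [1].

**Remark 2.** The assumptions also cover the incidences
$$\frac{\beta SI}{1+\sigma_1S+\sigma_2I},\qquad \frac{\beta SI}{S+I},\qquad \beta S^\mu I^\nu\ \ (0<\nu<1),\qquad \frac{\beta SI}{1+\sigma I^2},$$
where all constants are positive. None of them falls under $(H_1)$. The last is the nonmonotone incidence of Xiao and Ruan [14].

## 3. Basic properties

Put $H(S,I)=F(S,I)-a$. In $\Omega$, scheme (2) is equivalent to the two linear equations
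$$\Delta(S+I)_n=h[A-bS_n-aI_n+\delta R_n],\qquad \Delta R_n=h[\eta S_n+\gamma I_n-kR_n],\tag{4}$$
together with
$$1-\frac{I_{n-1}}{I_n}=hH(S_n,I_n).\tag{5}$$

**Theorem 1.** *Assume $(F_1)$ and $(F_2)$. For every $X_0\in\Omega$, scheme (2) has exactly one solution in $\Omega$. It satisfies*
$$S_n+I_n+R_n\le\max\{S_0+I_0+R_0,\ A/d\},\qquad I_{n-1}\le(1+ha)I_n.\tag{6}$$

**Proof.** We adapt the argument of [1]. Let $X_{n-1}\in\Omega$. Eliminating $R_n$ from (4) gives
$$\alpha_1S_n+\alpha_2I_n=(1+hk)(S_{n-1}+I_{n-1}+hA)+h\delta R_{n-1}=:M,\tag{7}$$
where
$$\alpha_1=(1+hb)(1+hk)-h^2\delta\eta>0,\qquad \alpha_2=(1+ha)(1+hk)-h^2\delta\gamma>0.$$
So $y=I_n$ must solve
$$1+ha-\frac{I_{n-1}}y-hF\Big(\frac{M-\alpha_2y}{\alpha_1},\,y\Big)=0,\qquad 0<y\le M/\alpha_2.$$
The left side is continuous and strictly increasing, and tends to $-\infty$ as $y\to0$. It is positive at $y=M/\alpha_2$, since $M/\alpha_2>I_{n-1}/(1+ha)$. Hence there is exactly one root. It determines $S_n>0$ and then $R_n\ge0$.

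The total $N_n=S_n+I_n+R_n$ satisfies $(1+hd)N_n\le N_{n-1}+hA$, which gives the first bound in (6). The second follows from (5) and $H\ge-a$. ∎

Note that $kb-\delta\eta=d_1k+\eta d_3$ and $ka-\delta\gamma=d_2k+\gamma d_3$ are positive. The constant solutions of (4) are the points $E(y)=(\hat S(y),y,\hat R(y))$, where
$$\hat S(y)=\frac{kA-(ka-\delta\gamma)y}{kb-\delta\eta},\qquad \hat R(y)=\frac{\eta\hat S(y)+\gamma y}{k}.$$
Systems (1), (2) and (3) have the same equilibria. The disease-free equilibrium is $E^0=E(0)=(S^0,0,R^0)$. The endemic equilibria are the points $E(y)\in\Omega$ with $H(\hat S(y),y)=0$. Define
$$\mathscr R_0=\frac{F_0(S^0)}{d_2+\gamma}\in(0,\infty].$$
Under $(H_1)$ this equals $\beta f(S^0)g'(0)/(d_2+\gamma)$, the number used in [1].

**Theorem 2.** *Assume $(F_1)$ and $(F_2)$. If $\mathscr R_0\le1$, there is no endemic equilibrium. If $\mathscr R_0>1$, there is exactly one, denoted $E^*=(S^*,I^*,R^*)$.*

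**Proof.** Let $\bar y>0$ be the zero of $\hat S$. The function $y\mapsto F(\hat S(y),y)$ is continuous and strictly decreasing on $(0,\bar y]$, and vanishes at $\bar y$. For $0<y<y_1\le\bar y$,
$$F(\hat S(y),y_1)\le F(\hat S(y),y)\le F_0(S^0).$$
Letting $y\to0$ and then $y_1\to0$ shows that its limit at $0$ is $F_0(S^0)$. It therefore takes the value $a$ if and only if $\mathscr R_0>1$, and then only once. ∎

The next theorem shows that no threshold theorem valid for all rates can dispense with $(F_2)$.

**Theorem 3.** *Suppose that $(F_1)$ holds and that $F(S,I)>0$ for $S>0$, but that $(F_2)$ fails. Then there are positive values of $A,d_1,d_2,d_3,\gamma,\delta,\eta$ for which there are at least two endemic equilibria.*

**Proof.** Take $S>\tilde S$ and $I<\tilde I$ with $0<F(S,I)\le F(\tilde S,\tilde I)$. Then $\tilde S>0$. Choose positive $d_2,\gamma$ with $a=F(S,I)$, and any positive $d_3,\delta$. Next choose $d_1,\eta>0$ so that
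$$\frac{d_2k+\gamma d_3}{d_1k+\eta d_3}=\frac{S-\tilde S}{\tilde I-I},$$
and choose $A>0$ so that $\hat S(I)=S$. Then $\hat S(\tilde I)=\tilde S$. The function $H(\hat S(y),y)$ vanishes at $I$, is nonnegative at $\tilde I$, and equals $-a$ at $\bar y>\tilde I$. So it has a second zero in $[\tilde I,\bar y)$. ∎

The linear equations (4) allow the whole solution to be controlled by $I_n$.

**Lemma 1.** *There is a constant $C_1\ge1$, depending only on the rates, such that every solution of (4) satisfies*
$$\|X_n-E(y)\|\le(1+hd)^{m-n}\|X_m-E(y)\|+C_1\max_{m\le j\le n}|I_j-y|\tag{8}$$
*for all $y\ge0$ and $0\le m\le n$.*

**Proof.** Put $w_n=S_n+I_n-\hat S(y)-y$ and $r_n=R_n-\hat R(y)$. By (4),
$$
\begin{aligned}
(1+hb)w_n&=w_{n-1}+h\delta r_n+h(b-a)(I_n-y),\\
(1+hk)r_n&=r_{n-1}+h\eta w_n+h(\gamma-\eta)(I_n-y).
\end{aligned}
$$
Take absolute values and add. With $K=|b-a|+|\gamma-\eta|$, we get
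$$(1+hd)(|w_n|+|r_n|)\le|w_{n-1}|+|r_{n-1}|+hK|I_n-y|.$$
Iteration gives (8) with $C_1=1+K/d$. ∎

## 4. The global stability

Throughout this section we assume $(F_1)$–$(F_3)$. Let $\bar E=(\bar S,\bar I,\bar R)$ denote $E^0$ if $\mathscr R_0\le1$, and $E^*$ if $\mathscr R_0>1$. Then
$$H(S,I)<0\ \text{ if } S<\bar S,\ I>\bar I;\qquad H(S,I)\ge0\ \text{ if } S\ge\bar S,\ 0<I<\bar I.\tag{9}$$
For $E^*$ this follows from $(F_2)$. For $E^0$ the second statement is empty, and the first follows from $F(S,I)<F(S^0,I/2)\le F_0(S^0)\le a$.

Fix a solution of (2) and a number $L\ge\max\{S_0+I_0+R_0,\ A/d\}$. Then $S_n,I_n\le L$ by (6). Also $\bar S\le L$, because $d_1\bar S+d_2\bar I+d_3\bar R=A$.

Let $p\ge\max\{b,k\}$ be the larger root of $(p-b)(p-k)=\delta\eta$, and put
$$\lambda=\frac{kb-\delta\eta}{p}>0,\qquad c=\frac{ka-\delta\gamma}{p}>0,\qquad \rho=\frac{(p-k)(p-a)-\delta\gamma}{p^2},\qquad\theta=\frac1{1+hp}.$$

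Define $U(S,I)=-\ln(1-hH(S,I))$, with $U=+\infty$ where $hH\ge1$. The function $U$ has the sign of $H$, is nondecreasing in $S$, and is nonincreasing in $I$. By (5) and (6),
$$u_j:=\ln\frac{I_j}{I_{j-1}}=U(S_j,I_j)\ge-ha\qquad(j\ge1).\tag{10}$$

Finally, for $y>0$ let $\zeta(y)$ be the length of the (possibly empty) interval $\{\tau\in[0,L]:H(\tau,y)<0\}$. Put
$$\psi(y)=\lambda(\zeta(y)-\bar S)+c(y-\bar I),\qquad \Psi(I)=\int_1^I\frac{\psi(y)}y\,dy.$$
The functions $\zeta$ and $\psi$ are nondecreasing, and $\Psi$ is continuous and independent of $h$. By (9), $\zeta(y)\ge\bar S$ for $y>\bar I$ and $\zeta(y)\le\bar S$ for $y<\bar I$. Hence
$$(y-\bar I)\psi(y)\ge c(y-\bar I)^2.\tag{11}$$

We first extract two inequalities from the monotonicity of $F$.

**Lemma 2.** *Let $0\le m<n$, and suppose that $U(S_m,I_m)<\infty$, as is always the case when $m\ge1$. Then*
$$\sum_{j=m+1}^nu_j\Delta S_j\ge-L\,|U(S_m,I_m)|\tag{12}$$
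*and*
$$\sum_{j=m+1}^nu_j\big[\lambda(S_j-\bar S)+c(I_j-\bar I)\big]\ge\Psi(I_n)-\Psi(I_m).\tag{13}$$

**Proof.** Write $U^\pm=\max\{\pm U,0\}$, and define the storage function
$$P_j=\int_0^{S_j}U^+(\tau,I_j)\,d\tau+\int_{S_j}^LU^-(\tau,I_j)\,d\tau\qquad(j\ge m).$$
The second integral vanishes if $U(S_j,I_j)\ge0$, and the first vanishes if $U(S_j,I_j)\le0$. Thus $0\le P_j\le L|U(S_j,I_j)|<\infty$. We claim that $\Delta P_j\le u_j\Delta S_j$ for $j>m$.

Suppose that $u_j\ge0$. Then $I_{j-1}\le I_j$, so
$$P_{j-1}\ge\int_0^{S_{j-1}}U^+(\tau,I_{j-1})\,d\tau\ge\int_0^{S_{j-1}}U^+(\tau,I_j)\,d\tau.$$
Therefore
$$\Delta P_j\le\int_{S_{j-1}}^{S_j}U^+(\tau,I_j)\,d\tau\le u_j\Delta S_j.$$
The last inequality holds for either order of $S_{j-1}$ and $S_j$, because the integrand is nondecreasing and equals $u_j$ at $\tau=S_j$.

Suppose that $u_j<0$. Then $I_{j-1}>I_j$, so $P_{j-1}\ge\int_{S_{j-1}}^LU^-(\tau,I_j)\,d\tau$. For the same reason as before,
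$$\Delta P_j\le\int_{S_{j-1}}^{S_j}\min\{U(\tau,I_j),0\}\,d\tau\le u_j\Delta S_j.$$
This proves the claim. Summing it gives (12).

If $u_j>0$, then $H(S_j,I_j)>0$ and $S_j\ge\zeta(I_j)$. If $u_j<0$, then $H(S_j,I_j)<0$ and $S_j\le\zeta(I_j)$. So the $j$th term of (13) is at least $u_j\psi(I_j)$. Since $\psi$ is nondecreasing,
$$u_j\psi(I_j)=\int_{I_{j-1}}^{I_j}\frac{\psi(I_j)}y\,dy\ge\Psi(I_j)-\Psi(I_{j-1}).$$
Summing gives (13). ∎

The next lemma handles the memory created by the recovered class.

**Lemma 3.** *Fix $m\ge0$. Define $z_m=I_m$ and $z_j=\theta z_{j-1}+(1-\theta)I_j$ for $j>m$. There is $\varepsilon>0$, depending only on the rates, such that for all $n>m$*
$$\sum_{j=m+1}^nu_j(\Delta I_j-\rho\,\Delta z_j)\ge\frac\varepsilon L\sum_{j=m+1}^n(\Delta I_j)^2.\tag{14}$$

**Proof.** All sums run over $m<j\le n$. Let $\Lambda(x,y)=\int_0^1x^ty^{1-t}dt$ be the logarithmic mean, and put
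$$J(x,y)=(x-y)\ln\frac xy=\frac{(x-y)^2}{\Lambda(x,y)}.$$
Then $J_j:=J(I_j,I_{j-1})=u_j\Delta I_j\ge(\Delta I_j)^2/L$. It suffices to bound the left side of (14) below by $\varepsilon\sum J_j$.

*Case 1: $\rho\le0$.* We show that $\sum u_j\Delta z_j\ge0$, so that $\varepsilon=1$ works. The Volterra function $B(I,z)=I-z-z\ln(I/z)$ is nonnegative, is convex in $z$, and vanishes at $z=I$. Hence $B(I_j,z_j)\le\theta B(I_j,z_{j-1})$. Since $\Delta I_j\le u_jI_j$,
$$B(I_j,z_{j-1})-B(I_{j-1},z_{j-1})=\Delta I_j-u_jz_{j-1}\le u_j(I_j-z_{j-1})=\frac{u_j\Delta z_j}{1-\theta}.$$
As $\theta<1$ and $B\ge0$, these two inequalities give
$$u_j\Delta z_j\ge(1-\theta)\big[B(I_j,z_j)-B(I_{j-1},z_{j-1})\big].$$
Summing and using $B(I_m,z_m)=0$ settles this case.

*Case 2: $\rho>0$.* Since $p\ge k$, we must have $p>a$. Put $\kappa=p/(p-a)>1$. Then
$$\rho\le(1-k/p)(1-a/p)\le1/\kappa.$$
We have $z_j\le\kappa I_j$ for all $j\ge m$. Indeed, this is true for $j=m$, and if it holds for $j-1$, then (6) gives
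$$z_j\le\theta\,[\kappa(1+ha)+hp]\,I_j=\kappa I_j.$$
Consequently $\Lambda(z_j,z_{j-1})\le\kappa\Lambda(I_j,I_{j-1})$. With $Q_j=J(z_j,z_{j-1})$, we obtain
$$u_j\Delta z_j=\frac{\Delta I_j\,\Delta z_j}{\Lambda(I_j,I_{j-1})}\le\sqrt{\kappa J_jQ_j}.\tag{15}$$

The function $J(x,y)=x\ln(x/y)+y\ln(y/x)$ is jointly convex. Set $z_{m-1}=I_m$, so that $Q_m=0$. For all $j>m$,
$$(z_j,z_{j-1})=\theta\,(z_{j-1},z_{j-2})+(1-\theta)(I_j,I_{j-1}).$$
Thus $Q_j\le\theta Q_{j-1}+(1-\theta)J_j$, and summation gives $\sum Q_j\le\sum J_j$. By (15) and the Cauchy–Schwarz inequality,
$$\rho\sum u_j\Delta z_j\le\rho\sqrt\kappa\sum J_j\le\kappa^{-1/2}\sum J_j.$$
So $\varepsilon=1-\kappa^{-1/2}$ works. ∎

We now combine these inequalities into the main estimate.

**Lemma 4.** *There is a constant $C_2$, depending only on the rates, such that for $m,n$ as in Lemma 2*
$$
\begin{aligned}
&\Psi(I_n)-\Psi(I_m)+\frac{\varepsilon}{hL}\sum_{j=m+1}^n(\Delta I_j)^2\\
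&\qquad\le\frac Lh\,|U(S_m,I_m)|+C_2\|X_m-\bar E\|\Big(1+\ln\frac L{I_m}\Big).
\end{aligned}\tag{16}
$$

**Proof.** Write $(s_j,i_j,r_j)=X_j-\bar E$ and $Y_j=(p-k)(s_j+i_j)-\delta r_j$. By (4),
$$\Delta(s+i)_j=h[-bs_j-ai_j+\delta r_j],\qquad\Delta r_j=h[\eta s_j+\gamma i_j-kr_j].$$
The definition of $p$ gives $b(p-k)+\delta\eta=p(p-k)$. Therefore
$$\Delta Y_j=h[-pY_j+\rho p^2i_j],\qquad\text{that is,}\qquad Y_j=\theta Y_{j-1}+(1-\theta)\rho p\,i_j.$$
Comparing with the recursion for $z_j$, we find
$$Y_j/p=\rho(z_j-\bar I)+\theta^{j-m}q\quad(j\ge m),\qquad q=Y_m/p-\rho\,i_m.$$

On the other hand, $s_j+i_j-Y_j/p=[k(s_j+i_j)+\delta r_j]/p$, and the backward difference of this quantity is $-h(\lambda s_j+ci_j)$. Since $1-\theta=hp\theta$, we arrive at the balance law
$$\Delta S_j+(\Delta I_j-\rho\Delta z_j)+h(\lambda s_j+ci_j)=-hp\,\theta^{j-m}q\qquad(j>m).$$
Multiply it by $u_j/h$ and sum over $m<j\le n$. By (12), (13) and (14), the left side of (16) is at most
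$$\frac Lh|U(S_m,I_m)|+p|q|\sum_{j=m+1}^n\theta^{j-m}|u_j|.$$

By (10), $|u_j|\le u_j+2ha$. The partial sums $u_{m+1}+\dots+u_j=\ln(I_j/I_m)$ are at most the nonnegative number $\ln(L/I_m)$. Abel summation and the identity $\sum_{l\ge1}\theta^l=1/(hp)$ give
$$\sum_{j=m+1}^n\theta^{j-m}|u_j|\le\ln\frac L{I_m}+\frac{2a}p.$$
Since $q$ is a linear function of $X_m-\bar E$ with coefficients depending only on the rates, (16) follows. ∎

**Lemma 5.** *If $y>0$ is a limit point of $(I_n)$, then $E(y)$ is an endemic equilibrium.*

**Proof.** Let $I_{n_\nu}\to y$. Then $\Psi(I_{n_\nu})$ is bounded, so (16) with $m=1$ gives $\sum(\Delta I_j)^2<\infty$. In particular $\Delta I_j\to0$. Hence, for each fixed $l$,
$$\max_{n_\nu-l\le j\le n_\nu}|I_j-y|\to0.$$
Apply (8) with $m=n_\nu-l$ and $n=n_\nu$, and let first $\nu\to\infty$ and then $l\to\infty$. As the solution is bounded, $X_{n_\nu}\to E(y)$. Thus $E(y)\in\Omega$, and passing to the limit in (5) gives $H(\hat S(y),y)=0$. ∎

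We can now prove the two main theorems.

**Theorem 4.** *Assume $(F_1)$–$(F_3)$ and $\mathscr R_0\le1$. Then $E^0$ is globally asymptotically stable for scheme (2), for every $h>0$.*

**Proof.** By Theorem 2 and Lemma 5, the bounded sequence $(I_n)$ has no positive limit point. So $I_n\to0$, and (8) gives $X_n\to E^0$.

To prove stability, take $L=A/d+1$ and let $\omega=\|X_0-E^0\|\le1$. By (8), it suffices to show that $\sup_nI_n\to0$ as $\omega\to0$. There is nothing to prove if $I_n\le\omega$ for all $n$. Otherwise let $m\ge1$ be the first index with $I_m>\omega$.

By (8), $\|X_{m-1}-E^0\|\le(1+C_1)\omega$. Since $I_m>I_{m-1}$, we have $H(S_m,I_m)>0$, and (9) gives $S_m\ge S^0$. Subtracting from (7) the same identity for $E^0$, we get
$$\alpha_1(S_m-S^0)+\alpha_2I_m=O(\omega).$$
Both terms on the left are nonnegative, so $I_m=O(\omega)$. By (8) again, $\|X_m-E^0\|\le C_3\omega$, where $C_3\ge1$ depends only on the rates and on $h$. As $F_0(S^0)\le a$,
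$$0<H(S_m,I_m)\le F_0(S^0+C_3\omega)-F_0(S^0),$$
and the right side tends to $0$ with $\omega$ by $(F_3)$. Moreover,
$$\|X_m-E^0\|\Big(1+\ln\frac L{I_m}\Big)\le C_3\omega\Big(1+\ln\frac L\omega\Big).$$
So the right side of (16) is at most a quantity $\chi(\omega)$ that does not depend on the solution and tends to $0$ with $\omega$.

By (11), $\psi(y)\ge cy$. If $n>m$ and $I_n>I_m$, it follows that
$$c(I_n-I_m)\le\Psi(I_n)-\Psi(I_m)\le\chi(\omega).$$
Therefore $\sup_nI_n\le C_3\omega+\chi(\omega)/c$, which tends to $0$. ∎

**Theorem 5.** *Assume $(F_1)$–$(F_3)$ and $\mathscr R_0>1$. Then $E^*$ is globally asymptotically stable for scheme (2), for every $h>0$.*

**Proof.** By (11),
$$\Psi(I)-\Psi(I^*)\ge c\Big(I-I^*-I^*\ln\frac I{I^*}\Big).\tag{17}$$
Estimate (16) with $m=1$ bounds $\Psi(I_n)$ from above, so (17) gives $\inf_nI_n>0$. By Lemma 5 and Theorem 2, the only limit point of $(I_n)$ is $I^*$. Then (8) gives $X_n\to E^*$.

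To prove stability, take $L=A/d+1$ and let $X_0\to E^*$. Then $U(S_0,I_0)\to0$, so (16) applies with $m=0$, and its right side tends to $0$. Also $\Psi(I_0)\to\Psi(I^*)$. By (17), $\sup_n|I_n-I^*|\to0$, and (8) gives $\sup_n\|X_n-E^*\|\to0$. ∎

Together with Remark 1, these theorems answer the question in [1, Remark 11].

**Corollary 1.** *Consider scheme (2) with incidence $\beta f(S)g(I)$, and assume only $(H_1)$. For every $h>0$, the equilibrium $E^0$ is globally asymptotically stable exactly when $\mathscr R_0\le1$, and a globally asymptotically stable endemic equilibrium exists exactly when $\mathscr R_0>1$.*

**Remark 3.** Hypothesis $(H_2)$ of [1] reads $(d_1+d_3)\gamma>(d_2+d_3)\eta$. It fails whenever $\eta\ge\gamma$ and $d_2\ge d_1$. Corollary 1 therefore extends [1] even for bilinear incidence.

We turn to the nonstandard scheme. The additional assumption below holds under $(H_1)$.

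**Corollary 2.** *Assume $(F_1)$–$(F_3)$. Suppose also that, for each $S$, the incidence $IF(S,I)$ is nondecreasing in $I$ and tends to $0$ as $I\to0$. Then for every $h>0$ and $X_0\in\Omega$, scheme (3) has exactly one solution in $\Omega$. For this scheme $E^0$ is globally asymptotically stable if $\mathscr R_0\le1$, and $E^*$ is globally asymptotically stable if $\mathscr R_0>1$.*

**Proof.** The function $y+hyF(S,y)$ is jointly continuous, and increases strictly from $0$ to $\infty$ in $y$. So the equation
$$y+hyF(S,y)=(1+ha)I$$
has a unique root $y=y(S,I)\in(0,(1+ha)I]$. The root is continuous, nonincreasing in $S$ and strictly increasing in $I$. Put
$$T(x)=\frac{(1+ha)x}{1+hx},\qquad\widetilde F(S,I)=T\big(F(S,y(S,I))\big).$$
The map $T$ extends to a continuous, strictly increasing function on $[0,\infty]$, with $T(0)=0$ and $T(a)=a$. Hence $\widetilde F$ satisfies $(F_1)$–$(F_3)$, with $\widetilde F_0=T\circ F_0$. Its reproduction number exceeds one if and only if $\mathscr R_0>1$.

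With $y=y(S,I)$ we have
$$hI\widetilde F(S,I)=hyF(S,y)=(1+ha)I-y.$$
So the second equation of (3), and the second equation of (2) with $\widetilde F$ in place of $F$, are both equivalent to $I_{n-1}=y(S_n,I_n)$. When this holds, the two incidence terms agree. Thus (3) is scheme (2) for $\widetilde F$, and Theorems 1, 4 and 5 apply. ∎

Since the constants in (8) and (16) do not depend on $h$, we can also let $h\to0$.

**Corollary 3.** *Assume $(F_1)$–$(F_3)$, and let $F$ be locally Lipschitz on $(0,\infty)^2$. Consider system (1) with $S(0)>0$, $I(0)>0$ and $R(0)\ge0$. Then $E^0$ is globally asymptotically stable if $\mathscr R_0\le1$, and $E^*$ is globally asymptotically stable if $\mathscr R_0>1$.*

**Proof.** Interpolate linearly the solution of (2) with $X_0=X(0)$. By (6), it is bounded and satisfies $I_n\ge I_0e^{-anh}$. So on each bounded time interval, the interpolants with $h\le1$ lie in a fixed compact subset of $\Omega$. By the Arzelà–Ascoli theorem, along some sequence $h\to0$ they converge locally uniformly to a solution $X(t)$ of (1) in $\Omega$. By (2), their slopes converge locally uniformly to $X'(t)$. Since $S'\ge A$ wherever $S=0$, we have $S(t)>0$ for all $t$. Hence $X(t)$ is the unique solution with this initial value.

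Let $mh\to t_0$ and $nh\to t>t_0$ in (8) and (16). We obtain
$$\|X(t)-E(y)\|\le e^{-d(t-t_0)}\|X(t_0)-E(y)\|+C_1\max_{[t_0,t]}|I-y|\tag{18}$$
and
$$
\begin{aligned}
&\Psi(I(t))-\Psi(I(t_0))+\frac\varepsilon L\int_{t_0}^tI'(\tau)^2d\tau\\
&\qquad\le L|H(S(t_0),I(t_0))|+C_2\|X(t_0)-\bar E\|\Big(1+\ln\frac L{I(t_0)}\Big).
\end{aligned}\tag{19}
$$

Suppose that $t_\nu\to\infty$ and $I(t_\nu)\to y>0$. By (19), $I'$ is square integrable, so $I(t_\nu+\cdot)\to y$ locally uniformly on $\mathbb R$. By (18), $X(t_\nu+\cdot)\to E(y)$ locally uniformly. Integrating $(\ln I)'=H(S,I)$ over $[t_\nu,t_\nu+1]$ gives $H(\hat S(y),y)=0$. Thus Lemma 5 holds for (1).

The proof of Theorem 5, and the proof of convergence in Theorem 4, now apply with (18) and (19) in place of (8) and (16).

It remains to prove that $E^0$ is stable when $\mathscr R_0\le1$. Take $L=A/d+1$ and $\omega=\|X(0)-E^0\|\le1$. If $I$ ever reaches $2\omega$, let $t_0$ be the first such time. Then $I'(t_0)\ge0$, and (18) gives $\|X(t_0)-E^0\|\le(1+2C_1)\omega$. Hence
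$$0\le H(S(t_0),I(t_0))\le F_0\big(S^0+(1+2C_1)\omega\big)-F_0(S^0).$$
So the right side of (19) tends to $0$ with $\omega$. Since $\psi(y)\ge cy$, we get $\sup_tI(t)\le2\omega+o(1)$, and (18) gives stability. ∎

**Remark 4.** The model of [11] also has a direct transfer $\xi I$ from the infected to the susceptible class, with $\xi\ge0$. Such a term leaves (4) unchanged. It replaces $a$ by $a+\xi$ in $H$, in $\mathscr R_0$, and in the bounds in (6) and (10). The exact constant in these bounds is needed only in Case 2 of Lemma 3. So Theorems 4 and 5 and Corollary 3 remain valid with this transfer whenever $\rho\le0$. In [11] one has $\eta=0$ and $d_1=d_3$, so that $p=k$ and $\rho=-\delta\gamma/k^2\le0$. Consequently the two additional hypotheses of [11, Theorem 4.2] can be omitted.

## 5. Conclusion

Under $(F_1)$–$(F_3)$, the number $\mathscr R_0$ alone determines the global dynamics of the backward scheme (2). No restriction is needed on the step size, on the death rates, or on the rates of vaccination, recovery and loss of immunity. By Theorem 3, among continuous positive incidences the condition $(F_2)$ is necessary for such a statement. Corollary 1 solves the open problem of [1, Remark 11]. Corollary 2 answers the question of [1] on nonstandard discretizations for the scheme (3), and Corollary 3 gives the threshold theorem for the differential equations when $F$ is locally Lipschitz.

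The proof uses the fact that the incidence depends only on $S$ and $I$. It does not cover incidences that involve the total population, such as $\beta SI/(S+I+R)$, or models with delays.
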